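# How Many Dictionaries Can a Sparsification Threshold Produce?

Claude

*Autonomous unpublished manuscript*

***Abstract*— The coherence criterion and the approximate linear dependence (ALD) criterion each build a kernel dictionary in one pass, under the control of one threshold. We count the distinct dictionaries obtained from $n$ samples as this threshold sweeps its range. For the worst arrival order, the maxima are exactly $\binom n2+1$ for coherence and $2^{n-1}$ for ALD. For a random order, coherence yields at most $3n^{5/3}$ dictionaries on average, whatever the kernel and the data, and some data sets yield at least $(n/4)^{1.26}$. The corresponding worst case for ALD is $\exp\Theta(\sqrt n)$. Our proof also shows that the random greedy independent set of a graph undergoes $O(n^{5/3})$ expected changes during any fixed sequence of edge insertions, where the known per-update bound gives $O(n^2)$.**

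## I. Introduction

On-line kernel methods keep their model small by retaining only some of the samples, which form a dictionary. The ALD criterion of Engel, Mannor and Meir [1] retains a sample whose kernel function is far from the span of the dictionary. The coherence criterion of Honeine, Richard and Bermudez [2], [3] retains a sample that is weakly correlated with each element. In [2], the two criteria are compared through their approximation errors, and a threshold for one is converted into a threshold for the other. Later analyses address the eigenvalues [4] and the size [5] of the dictionary at a given threshold.

The threshold has to be tuned, however, and the dictionaries it produces are not nested. A stricter threshold removes one element, which admits later samples, which exclude others in turn. We therefore ask how many different dictionaries there are to choose from.

The analogous question has been studied for regularization paths. Those of the Lasso [6] and of the support vector machine [7] can have exponentially many pieces. To our knowledge, it has not been asked for sparsification criteria, although two known arguments apply to coherence. Counting the comparisons made by a greedy rule, as in [8], gives $O(n^2)$ dictionaries. Moreover, Censor-Hillel, Haramaty and Karnin [9] proved that one edge update changes the random greedy independent set of a graph in at most one vertex on average; see [10] for fast update algorithms. Summed over all pairs of samples, this again gives $O(n^2)$.

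The table lists our results for the largest count over all kernels and data sets. Every lower bound is obtained with the Gaussian kernel.

| Criterion | Worst order | Random order (expectation) |
|---|---|---|
| Coherence | $\binom n2+1$ | between $(n/4)^{1.26}$ and $3n^{5/3}$ |
| ALD | $2^{n-1}$ | between $e^{\sqrt n/8}$ (for large $n$) and $e^{2\sqrt n}$ |

Section II defines the threshold path. Sections III and IV treat the coherence and ALD criteria. Section V discusses how to follow the path on-line, and two practical situations in which it is much shorter.

## II. Foundations of the threshold path

Let $\kappa$ be a reproducing kernel with $\kappa(u,u)=1$, and let $\mathcal H$ be its Hilbert space. The *novelty* of a sample $u$ with respect to a dictionary $\mathcal D$ is

$$\nu(u|\mathcal D)=1-\max_{x\in\mathcal D}|\kappa(u,x)|$$

for the coherence criterion, and

$$\nu(u|\mathcal D)=\min_{\gamma}\Big\|\kappa(\cdot,u)-\sum_{x\in\mathcal D}\gamma_x\kappa(\cdot,x)\Big\|_{\mathcal H}^2$$

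for the ALD criterion. Both are *monotone*: enlarging $\mathcal D$ cannot increase them.

Samples $u_1,\dots,u_n$ arrive in turn, with $n\ge2$. The first is always inserted. Each later sample is inserted if

$$\nu(u_k|\mathcal D)\ge\theta, \tag{1}$$

where $\mathcal D$ is the current dictionary. In the notation of [2], $\theta=1-\mu_0$ for coherence and $\theta=\epsilon_0$ for ALD.

The *threshold path* is the map from $\theta\in\mathbb R$ to the final dictionary. Let $N$ be the number of dictionaries on the path, and $N_m$ the number of those with at most $m$ elements. Making inequality (1) strict does not change these numbers. The final dictionary determines every decision, and each decision confines $\theta$ to a half-line. Hence the thresholds that produce a given dictionary form an interval.

By *random order* we mean a uniformly random permutation of a fixed data set. Upper bounds in this model also hold for i.i.d. samples, by conditioning on the unordered data. Throughout, the Gaussian kernel is $\exp(-\|u-u'\|^2/2)$.

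## III. The path of the coherence criterion

### A. Arbitrary order

Join two samples by an edge when $1-|\kappa(x,y)|<\theta$. Rule (1) then computes the greedy independent set of this graph in the order of arrival. As $\theta$ increases, edges are added. If ties are broken arbitrarily, we obtain graphs

$$G_0\subset G_1\subset\dots\subset G_L,\qquad L=\tbinom n2,$$

where $G_\tau$ has $\tau$ edges, and every threshold gives one of them.

Conversely, every ordering of the edges is realized by the Gaussian kernel in $\mathbb R^{n-1}$. Indeed, any small enough perturbation of the edge lengths of a regular simplex gives the edge lengths of another simplex.

*Proposition 1:* For the coherence criterion, $N\le\binom n2+1$, and equality is attained with the Gaussian kernel.

*Proof:* There are only $L+1$ graphs. For equality, take $i=n-1,\dots,1$ in turn and insert the edges $u_iu_{i+1},\dots,u_iu_n$. Just before $u_iu_j$ is inserted, the samples preceding $u_i$ are isolated, those following it form a clique, and $u_i$ is adjacent to $u_{i+1},\dots,u_{j-1}$. The dictionary is thus $\{u_1,\dots,u_i,u_j\}$. These $\binom n2$ sets are distinct, and the complete graph adds $\{u_1\}$. ■

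### B. Random order: a subquadratic bound

In this subsection, $G_0\subset\dots\subset G_L$ is any fixed sequence of $L\le\binom n2$ edge insertions into the empty graph. Let $\tau_{xy}$ be the step at which the edge $xy$ appears, with $\tau_{xy}=\infty$ if it never does.

At *stage* $k$, the first $k$ samples have arrived and the others are *waiting*. For a waiting sample $y$, let $F_k(y)\subset\{0,\dots,L\}$ be the set of steps $\tau$ such that $y$ would be inserted under $G_\tau$ if it came next. When $x$ arrives,

$$F_{k+1}(y)=F_k(y)\setminus\{\tau\in F_k(x):\ \tau\ge\tau_{xy}\}. \tag{2}$$

A *run* of a set of integers is a maximal block of consecutive elements. A waiting pair $\{x,y\}$ is *live* if $\tau_{xy}\in F_k(x)\cap F_k(y)$.

Let $\rho_k$ be the expected number of runs of $F_k(u_{k+1})$. Let $q_k$ be the probability that $\{u_{k+1},u_{k+2}\}$ is live at stage $k$. Thus $\rho_0=1$ and $q_0=L/\binom n2$. Finally, put

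$$s_k=1+\tfrac12\sum_{j<k}q_j .$$

The next result expresses two opposing effects. On average, only live pairs create runs. But when runs are few, live pairs destroy one another.

*Proposition 2:* We have $\rho_k\le s_k$ for $k\le n-1$. For $k\le n-3$,

$$q_{k+1}\le q_k\Big(1-\frac{q_k}{4s_k}+\frac1{2(n-k-2)}\Big). \tag{3}$$

*Proof:* Condition on the first $k$ samples and on the unordered pair $\{x,y\}$ that follows them. At each step $\tau$, record the two bits indicating membership in $F_k(x)$ and $F_k(y)$. Pad this sequence with $(0,0)$ at both ends. The total number of bit changes is twice the total number of runs of the two sets.

Now replace $F_k(x)$ by its value after the arrival of $y$, and $F_k(y)$ by its value after the arrival of $x$. By (2), this turns $(1,1)$ into $(0,0)$ at every step $\tau\ge\tau_{xy}$, and does nothing else. This map of $\{0,1\}^2$ does not increase Hamming distances. The number of bit changes can therefore increase only between steps $\tau_{xy}-1$ and $\tau_{xy}$.

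The original bits agree at these two steps, because the edge $xy$ touches no sample that has arrived. So the increase there is $2$ if the pair is live, and $0$ otherwise. Both orders of $x$ and $y$ are equally likely, hence

$$2\rho_{k+1}\le2\rho_k+q_k .$$

This proves $\rho_k\le s_k$.

To prove (3), consider a live pair $\{x,y\}$ at stage $k$. The step $\tau_{xy}$ lies in one run of $F_k(x)$ and in one run of $F_k(y)$. Assign the pair to whichever of these runs ends first, breaking ties arbitrarily.

Suppose that a run $J$ of $F_k(y)$ receives $I_J$ pairs $\{y,x_1\},\{y,x_2\},\dots$, listed by increasing $\tau_{yx_i}$. The set $F_k(x_i)$ contains all steps from $\tau_{yx_i}$ to the end of $J$. By (2), if $x_i$ arrives next, then $\{y,x_l\}$ ceases to be live for every $l>i$. There are thus at least $\sum_J\binom{I_J}2$ ways to choose a live pair and a third waiting sample whose arrival destroys it.

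Let $w=n-k$. The pair $\{u_{k+2},u_{k+3}\}$ is live with probability $q_k$ at stage $k$, and with probability $q_{k+1}$ at stage $k+1$. A pair that is not live never becomes live. Therefore

$$q_k-q_{k+1}\ge\frac{\mathbb E\sum_J(I_J^2-I_J)}{2\binom w2(w-2)} .$$

We have $\mathbb E\sum_JI_J=q_k\binom w2$, and the expected number of runs $J$ is $w\rho_k\le ws_k$. The Cauchy–Schwarz inequality gives $\mathbb E\sum_JI_J^2\ge q_k^2\binom w2^2/(ws_k)$. Hence

$$q_k-q_{k+1}\ge\frac{q_k^2\,(w-1)}{4s_k(w-2)}-\frac{q_k}{2(w-2)},$$

which implies (3). ■

The first half of this proof is a form of the principle, established in [9], that a change does not multiply on average as it propagates. The gain over the quadratic bound comes from the second half.

*Proposition 3:* The expected total number of runs of the sets $F_k(u_{k+1})$, $0\le k<n$, is at most

$$n\Big(1+\frac{8L}{n-1}\Big)^{2/3}. \tag{4}$$

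In particular, for the coherence criterion with any kernel and any data in random order, $\mathbb EN\le3n^{5/3}$.

*Proof:* By definition, $\sqrt{s_{k+1}}\le\sqrt{s_k}\,\exp(q_k/4s_k)$. Multiplying by (3) and using $1+t\le e^t$, we get

$$q_{k+1}\sqrt{s_{k+1}}\le q_k\sqrt{s_k}\,\exp\frac1{2(n-k-2)} .$$

Since $\sum_{i=n-1-k}^{n-2}1/i\le1+\ln\frac n{n-1-k}$, it follows that

$$q_k\sqrt{s_k}\le q_0\sqrt{\frac{en}{n-1-k}},\qquad k\le n-2 .$$

Next, $s_{k+1}\le\frac32s_k$, so that

$$s_{k+1}^{3/2}-s_k^{3/2}\le\tfrac34\,q_k\sqrt{s_{k+1}}\le q_k\sqrt{s_k}.$$

Summing over $k$ gives $s_{n-1}^{3/2}\le1+2\sqrt e\,q_0n\le1+8L/(n-1)$. The bound (4) follows from $\sum_k\rho_k\le ns_{n-1}$.

The set $F_k(u_{k+1})$ consists of the steps at which $u_{k+1}$ belongs to the final dictionary. When an edge changes the dictionary, the later of its two endpoints leaves, so a run ends. The single run of $u_1$ never ends in this way. Thus $N$ is at most the total number of runs. For $L=\binom n2$, bound (4) equals $n(1+4n)^{2/3}\le3n^{5/3}$. ■

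Each run accounts for at most one entry and one exit. The random greedy independent set therefore undergoes $O(n+n^{1/3}L^{2/3})$ expected vertex changes during $L$ insertions. This improves on the bound $L$ given by [9] whenever the average degree tends to infinity.

### C. Random order: a superlinear example

One might expect a random order to give a path of nearly linear length. This fails by a power of $n$.

*Proposition 4:* There are $n$ points for which the coherence criterion, with the Gaussian kernel and a random order, satisfies $\mathbb EN\ge(n/4)^{1.26}$.

*Proof:* We order the edges between two sets $A$ and $B$ of size $2^d$ recursively. For $d=0$ there is one edge. To pass from $d$ to $d+1$, split the sets into halves $A_0,A_1$ and $B_0,B_1$ of size $h=2^d$. Then apply the order of level $d$ in four phases, to

$$(A_0,B_0),\quad(A_1,B_1),\quad(A_0,B_1),\quad(A_1,B_0).$$

Generate the random order by independent exponential arrival times of rate $1$. For an edge $e$, consider the dictionary given by the edges that precede $e$. Let $E_e$ be the event that it contains both endpoints of $e$. Let $T_A$ and $T_B$ be the arrival times of its first elements in $A$ and in $B$. For integers $a,b\ge0$, define

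$$f_d(a,b)=\sum_e\mathbb E\big[\mathbf 1_{E_e}\exp\big(-2^d(aT_A+bT_B)\big)\big].$$

On $E_e$, this dictionary differs from all later ones, so $\mathbb EN\ge f_d(0,0)$. Also, $f_0(a,b)=1/((1+a)(1+b))$.

We bound the contribution of each phase to $f_{d+1}(a,b)$. If $X$ is exponential with rate $\lambda$ and $T$ is fixed, then

$$\mathbb E\,e^{-c\min(T,X)}=\frac\lambda{c+\lambda}+\frac c{c+\lambda}\,e^{-(c+\lambda)T}. \tag{5}$$

*Phase 1.* The samples of $A_1$ and $B_1$ are isolated, and the first of each set arrives at rate $h$. By (5), the contribution is the mean of $f_d(a',b')$. Here $a'=0$ with probability $1/(2a+1)$ and $a'=2a+1$ otherwise, and $b'$ is obtained from $b$ independently in the same way.

*Phase 2.* The set $A_0\cup B_0$ is a separate complete bipartite component. Its first sample arrives at rate $2h$, on a uniformly chosen side, and excludes the other side. If that sample lies in $A_0$, then (5) gives the mean of $f_d(a',2b)$, where $a'=0$ with probability $1/(a+1)$ and $a'=2a+2$ otherwise. The other case is symmetric.

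*Phases 3 and 4.* In phase 3, all edges between $B_0$ and $A_0$ are present, as are all edges between $A_1$ and $B_1$. Let $T_A'$ and $T_B'$ be the first insertion times for the subgraph on $A_0\cup B_1$ taken alone. With conditional probability $e^{-h(T_A'+T_B')}$, nothing in $B_0$ arrives before $T_A'$ and nothing in $A_1$ arrives before $T_B'$. In that case every sample of $B_0\cup A_1$ is rejected, and the subgraph evolves as if alone. The contribution is thus at least $f_d(2a+1,2b+1)$. The same argument applies to phase 4.

Let $\omega(a,b)$ equal $1$, $0.9$ or $0.8$ according as none, one or both of $a,b$ are nonzero. We prove by induction that

$$f_d(a,b)\ge\frac{2.4^d\,\omega(a,b)}{(1+a)(1+b)} .$$

This holds for $d=0$. Substitute the bound for level $d$ into the four contributions, and multiply them by $(1+a)(1+b)/2.4^d$. Write

$$\phi_a=\frac{a+1}{2a+1}\ge\frac12,\qquad\psi_a=\frac a{2a+3}\le\frac12 .$$

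Phase 1 gives $0.8+0.1(\phi_a+\phi_b)$, and phases 3 and 4 together give $0.4$. It remains to add phase 2.

- If $a=b=0$, phase 2 gives $1$, and the total is $2.4$.
- If $a\ge1$ and $b=0$, phase 2 gives $\frac12+0.45(\phi_a+\psi_a)\ge0.815$, because $\psi_a\ge\frac15$. The total is at least $0.95+0.815+0.4>2.4\times0.9$. The case $a=0$, $b\ge1$ is symmetric.
- If $a,b\ge1$, phase 2 gives $\frac12[(0.9+0.8\psi_a)\phi_b+(0.9+0.8\psi_b)\phi_a]$. We have $0.9+0.8\psi_a\ge\frac{13}{15}(1+\psi_a)$ and $(1+\psi_a)\phi_a\ge\frac34$. By the arithmetic–geometric mean inequality, phase 2 gives at least $0.65$. The total is at least $0.9+0.65+0.4>2.4\times0.8$.

Hence $f_d(0,0)\ge2.4^d$. Given $n$, choose $d$ with $2^{d+1}\le n<2^{d+2}$, and insert all edges not between $A$ and $B$ last. Since $\log_22.4>1.26$, the result follows. ■

## IV. The path of the ALD criterion

### A. An upper bound for all monotone criteria

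The ALD novelty depends on the whole dictionary, so there is no graph to exploit. Monotonicity alone is enough to rule out exponential growth in random order.

*Proposition 5:* For any monotone novelty and any data in random order,

$$\mathbb EN\le e^{2\sqrt n},\qquad\mathbb EN_m\le\Big(e+\frac{e(1+\ln n)}m\Big)^m .$$

*Proof:* Fix $z\in(0,1]$. Define $\Phi_0=1$ and

$$\Phi_a=\frac1a\sum_{i<a}\Phi_i+z\,\Phi_{a-1}. \tag{6}$$

The series $G(t)=\sum_a\Phi_at^a$ satisfies $G'=G/(1-t)+z(tG)'$. Hence $G=P/(1-t)$, where

$$P(t)=\exp\sum_{j\ge1}(z+\dots+z^j)\frac{t^j}j .$$

The coefficients of $P$ are nonnegative, so $\Phi_a$ is nondecreasing in $a$.

Consider a current dictionary $\mathcal D$, a level $\alpha$, and remaining samples in random order, of which at most $a$ satisfy $\nu(y|\mathcal D)>\alpha$. Give each final dictionary the weight $z^j$, where $j$ is the number of elements added to $\mathcal D$. We claim that the distinct dictionaries obtained with $\theta>\alpha$ have expected total weight at most $\Phi_a$.

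We use induction on $a$, the case $a=0$ being clear. By monotonicity, samples with novelty at most $\alpha$ are never inserted and can be deleted. We may assume that exactly $a$ samples remain. Let $y$ be the first of them.

Thresholds above $\nu(y|\mathcal D)$ reject $y$. The number of samples with larger novelty is stochastically dominated by a uniform variable on $\{0,\dots,a-1\}$. These thresholds therefore contribute at most the first term of (6). The other thresholds insert $y$ and leave $a-1$ samples, so they contribute at most $z\Phi_{a-1}$. This proves the claim.

Apply it with $\mathcal D=\{u_1\}$, $\alpha=-\infty$ and $a=n-1$. For $z=1$ and $0<t<1$, we have $\Phi_{n-1}\le t^{-n}P(t)=t^{-n}e^{t/(1-t)}$. The choice $t=\sqrt n/(1+\sqrt n)$ gives the first bound.

For $z<1$, put $\zeta=z/(1-z)$ and $\ell=1+\ln n$. The coefficients of $P$ are at most those of $(1-t)^{-\zeta}$, so

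$$\Phi_{n-1}\le\prod_{j=1}^{n-1}(1+\zeta/j)\le e^{\zeta\ell}.$$

Thus $\mathbb EN_m\le z^{-m}e^{\zeta\ell}$, and $z=m/(m+\ell)$ gives the second bound. ■

For $z=1$, the number $\Phi_a$ is the expected number of increasing subsequences of a random permutation of length $a$, studied by Lifschitz and Pittel [11].

### B. Matching examples

We first reduce the Gaussian kernel to linear algebra, using the familiar flat limit [12]. Let $v_1,\dots,v_{n-1}$ be linearly independent, and take the samples $0,\delta v_1,\dots,\delta v_{n-1}$. As $\delta\to0$, the functions $(\kappa(\cdot,\delta v_i)-\kappa(\cdot,0))/\delta$ have inner products tending to $\langle v_i,v_j\rangle$, and become orthogonal to $\kappa(\cdot,0)$. The ALD novelty is a ratio of Gram determinants. So, whenever $0\in\mathcal D$,

$$\delta^{-2}\,\nu(\delta v_i|\mathcal D)\to\operatorname{dist}^2\big(v_i,\operatorname{span}\{v_j:\delta v_j\in\mathcal D\}\big).$$

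If the sample $0$ comes first, any finite family of strict comparisons between these distances and given thresholds is therefore reproduced for small $\delta$.

Next, given positive integer weights $w_l$ and a small $\beta>0$, choose vectors $Y_l$ with

$$\|Y_l\|^2=1-\beta w_l,\qquad\langle Y_i,Y_l\rangle=\sqrt{\beta\max(w_i,w_l)}\quad(i\ne l).$$

This Gram matrix is $I+O(\sqrt\beta)$, so such vectors exist and are linearly independent. For $l\notin S$, the squared distance from $Y_l$ to the span of $\{Y_i:i\in S\}$ is $1-\beta\Lambda(l|S)+O(\beta^{3/2})$, where

$$\Lambda(l|S)=w_l+\sum_{i\in S}\max(w_i,w_l).$$

Let $C$ range over a finite set of integers. For small $\beta$, that squared distance exceeds $\theta_C=1-\beta(C+\frac12)$ if

$$\Lambda(l|S)\le C, \tag{7}$$

and is smaller than $\theta_C$ otherwise.

*Proposition 6:* For the ALD criterion, $N\le2^{n-1}$, and equality is attained with the Gaussian kernel.

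*Proof:* Every dictionary contains $u_1$, which gives the upper bound. For equality, present $0$ and then the vectors $Y_l$ with weights $2^{n-2},\dots,2,1$, in that order. Test (7) reads $w_l+\sum_{i\in S}w_i\le C$. It selects the binary expansion of $C$, for each $0\le C<2^{n-1}$. ■

This argument needs the weights to arrive in decreasing order. Otherwise, light vectors inserted early inflate $\Lambda(l|S)$ for a heavy vector $Y_l$. To handle a random order, we hide each vector until enough auxiliary samples have arrived. The device is modelled on Shamir's threshold secret sharing [13].

*Proposition 7:* For all large $n$, there are $n$ points for which the ALD criterion, with the Gaussian kernel and a random order, satisfies $\mathbb EN\ge e^{\sqrt n/8}$.

*Proof:* Let $k=\lfloor\sqrt{(n-1)/3}\rfloor$ and $M=2k^2$. For $j=1,\dots,k$, *block* $j$ consists of the $k$ indices

$$2k(j-1)<l\le2k(j-1)+k,$$

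all with weight $W_j=(k+1)^{k-j}$. Take the vectors $Y_l$ above, with $\beta$ small enough for all $0\le C<(k+1)^k$. Let $\xi_1,\dots,\xi_M$ be orthonormal and orthogonal to every $Y_l$. Define

$$x_l=\xi_l+\eta Y_l,\qquad c_a=\Gamma\sum_{i=1}^M(\varepsilon a)^i\,\xi_i\quad(a=1,\dots,M).$$

These $3k^2$ vectors are linearly independent. We call the $c_a$ *clocks*. To reach $n-1$ vectors, add vectors orthogonal to all the others. They influence no other decision.

Suppose that the dictionary contains $t$ clocks and the vectors $x_i$, $i\in S$. By invertibility of the Vandermonde matrix, the span of any $t$ clocks has a basis $\xi_i+O(\varepsilon)$, $i\le t$. As $\varepsilon\to0$, the span of the dictionary thus tends to the span of

$$\xi_1,\dots,\xi_t,\qquad Y_i\ \ (i\in S,\ i\le t),\qquad\xi_i+\eta Y_i\ \ (i\in S,\ i>t).$$

Now let $\eta\to0$, and take $l\notin S$. If $l>t$, the squared distance from $x_l$ to this space tends to $1$. If $l\le t$, it equals

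$$\eta^2\big[\operatorname{dist}^2(Y_l,\operatorname{span}\{Y_i:i\in S,\ i\le t\})+o(1)\big].$$

Fix $\eta$ small, and then $\varepsilon$ small. Finally, take $\Gamma$ so large that each clock is at distance greater than $1$ from the span of all other vectors. This last choice changes no span.

Call an index *exposed* once it is at most the number $t$ of clocks that have arrived. At the threshold $\eta^2\theta_C$, the criterion now acts as follows:

- Every clock is inserted.
- A vector $x_l$ whose index is not exposed is inserted.
- A vector $x_l$ whose index is exposed is inserted if and only if (7) holds, with $S$ restricted to exposed indices.

Let *window* $j$ be the period during which $2kj-k\le t\le2kj$. In it, block $j$ is fully exposed and no later index is exposed. Let $a_j$ and $Z_j$ be the numbers of vectors of block $j$ that arrive before and during this window. Choose any integers $m_j\in[a_j,a_j+Z_j]$, and set $C=\sum_jm_jW_j$.

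We claim that exactly the first $m_j$ arrivals of each block $j$ are inserted. Argue by induction on time, and consider the $b$-th arrival of block $j$. If its index is not exposed, it precedes window $j$. Then $b\le a_j\le m_j$, and it is inserted as claimed.

If its index is exposed, all earlier windows are over. Each block $i<j$ then has $m_i$ elements in the dictionary, all exposed. There are two cases.

- If $b\le m_j$, window $j$ is not over, so no later block is exposed. Hence $\Lambda\le\sum_{i<j}m_iW_i+bW_j\le C$, and the vector is inserted.
- If $b>m_j$, window $j$ has begun, so the $m_j$ inserted vectors of block $j$ are exposed. Hence $\Lambda\ge\sum_{i\le j}m_iW_i+W_j>C$, because $\sum_{i>j}kW_i<W_j$. The vector is rejected.

This proves the claim. Different choices of $(m_j)$ give different dictionaries, so $N\ge\prod_j(1+Z_j)$ whenever the sample $0$ comes first.

The relative order of the $M$ clocks and the $k$ vectors of block $j$ is uniform. The window covers $k+1$ of the $M+1$ gaps determined by the clocks. Therefore

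$$\mathbb P(Z_j=0)=\frac{\binom{M-1}k}{\binom{M+k}k}\le\Big(1-\frac{k+1}{M+k}\Big)^k\le e^{-1/2}<\frac23 .$$

Jensen's inequality gives $\mathbb E\prod_j(1+Z_j)\ge2^{k/3}$. The sample $0$ comes first with probability $1/n$, independently of the relative order of the others. Thus $\mathbb EN\ge2^{k/3}/n$, which exceeds $e^{\sqrt n/8}$ for large $n$. ■

## V. Following the path on-line

Either path can be updated as samples arrive. One keeps each current dictionary with its interval of thresholds, and splits the interval when it contains the novelty of the new sample. Under a memory budget of $m$ elements, dictionaries that exceed the budget are dropped. By Proposition 5, the expected number kept is then polylogarithmic in $n$ for fixed $m$, with either criterion.

For coherence, the full path has a more compact description. It suffices to store, for each sample, the intervals of thresholds at which it is inserted. Recursion (2) computes them, and Proposition 3 bounds their expected total number by $3n^{5/3}$.

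The path is also short for inputs with a bounded density in a fixed dimension.

*Proposition 8:* Let the samples be i.i.d. with a density at most $f_{\max}$, supported in a ball $\mathcal B\subset\mathbb R^p$. For the coherence criterion with the Gaussian kernel,

$$\mathbb EN\le1+4^pf_{\max}\operatorname{vol}(\mathcal B)\,n(1+\ln n).$$

*Proof:* Here rule (1) inserts a sample whose distance to the dictionary is at least some radius $r$. Let $\mathcal D_k(r)$ be the dictionary after $k$ samples, and let $R$ be the radius of $\mathcal B$. A volume comparison gives $|\mathcal D_k(r)|\le\min(k,(4R/r)^p)$ for $0<r\le2R$.

The sample $u_{k+1}$ can split an interval only at a radius $r=\|u_{k+1}-u_j\|$ with $u_j\in\mathcal D_k(r)$. Integrate in polar coordinates around each $u_j$, and let $V_p$ be the volume of the unit ball. The expected number of splits is at most

$$f_{\max}\int_0^{2R}\min\big(k,(4R/r)^p\big)\,pV_p\,r^{p-1}\,dr\le f_{\max}V_p(4R)^p(1+\ln k).$$

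Summing over $k$ gives the result. ■

## VI. Conclusion

The coherence and ALD criteria behave very differently as functions of their threshold. In the worst order, one path is quadratic and the other can visit every subset containing the first sample. A random order lowers the first to $O(n^{5/3})$ and the second to $\exp\Theta(\sqrt n)$ in the worst case.

Two constants remain undetermined: the random-order exponent for coherence, which lies in $[1.26,\,5/3]$, and the coefficient of $\sqrt n$ for ALD. Our extremal examples also use a dimension that grows with $n$ and finely spaced thresholds. We have not determined the worst random-order behavior for arbitrary data in a fixed dimension.
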